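# A Short Proof of Exact Tracking in Distributed Time-Varying Resource Allocation for Networked High-Order Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof that two distributed algorithms of Ding, Ren, and Meng track the solution of a time-varying resource allocation problem with zero asymptotic error. The setting is theirs: integrator agents of any order, a connected undirected graph, uniformly strongly convex quadratic costs with nonidentical Hessians, and data with bounded derivatives up to the order of the agents. The closed loop is compared directly with the optimal trajectory. Monotonicity of the signum function then gives one inequality, and one quadratic estimate turns it into convergence for both algorithms. The published gain condition contains an error: an upper bound on the Hessians stands where a lower bound is needed, and an example shows that the theorems are false as printed. The corrected theorems are proved under weaker gain conditions, which do not involve the initial state.**

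***Index Terms*—Distributed resource allocation, high-order systems, monotonicity, time-varying optimization.**

## I. Introduction

In resource allocation, a group of agents must share a prescribed total at the least combined cost. When demand and prices change, as they do in economic dispatch, the optimum becomes a trajectory. The agents must then follow it using only their own data and messages from their neighbors.

Continuous-time solutions for single integrators are available for time-varying resources [2], for identical time-varying Hessians [3], and for nonidentical diagonal Hessians [4]. Fixed-time algorithms based on distributed estimators are given in [5]. Ding, Ren, and Meng allowed full nonidentical Hessians, first for double integrators [6] and then for integrators of any order [1]. The main result of [1], its Theorem 1, asserts exact tracking for an estimator-based algorithm. Its Theorem 2 asserts the same for an algorithm without virtual systems.

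This article proves both results by one short argument, after a necessary correction. The gain condition [1, eq. (36)] does not involve the strong convexity constant, and Section V shows that it does not guarantee convergence. The error is in one inequality, where the smallest eigenvalue of the Hessians is replaced by their upper bound. Corollary 1 establishes the theorems of [1] with that constant corrected and no other restriction. It follows from Theorem 1, whose gain conditions are weaker.

*Comparison With Related Works:* To the best of our knowledge, the proof in [1] is the only earlier one for agents of arbitrary order. It establishes stationarity, feasibility, and consensus of the multipliers separately, and then invokes a lemma on optimality residuals. Its consensus step uses triangular changes of coordinates, transient bounds on the state, and the set-valued Lie derivative of a nonsmooth Lyapunov function. The proof below estimates the tracking error itself. It has no feasibility step, consensus step, or residual lemma, and the only Lyapunov-type function it differentiates is a quadratic form. It also gives a condition on the gain $\beta$ that is independent of the network.

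Several ingredients are borrowed. The closed-loop equation in Lemma 3 is [1, eq. (43)], and the first bound in Lemma 2 is an asymptotic form of estimates in [1]. Both are derived again here. Comparing trajectories through a monotone set-valued map is classical [7], as is the small-gain use of asymptotic bounds [8]. Signum coupling is used to dominate bounded mismatches between agents in [9] and [10], and the threshold (15) below has a static counterpart in [11]. The contribution here is the comparison with the optimal trajectory for this closed loop, together with the estimate in Step 3, which handles time-varying Hessians at every order.

## II. Preliminaries

### A. Notation

The usual vector norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$, and matrices carry the norm induced by $\|\cdot\|_2$. Dropping an agent index means stacking, as in $q=[q_1^\top,\dots,q_N^\top]^\top$. Relations between signals are understood to hold for almost all $t$. The asymptotic bound of a signal $x$ is
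$$\|x\|_a=\operatorname*{ess\,lim\,sup}_{t\to\infty}\|x(t)\|_2 .$$
For a gain $\beta>0$, let $p=\frac{d}{dt}+\beta$. If $M$ is a matrix signal, then $p(Mx)=\dot Mx+Mpx$, and induction gives the Leibniz rule
$$p^k(Mx)=\sum_{j=0}^{k}\binom kj M^{(j)}p^{k-j}x. \tag{1}$$

### B. Nonsmooth Analysis

The closed loops below have the form
$$\dot X=A(t)X+a(t)+G(t)\operatorname{sgn}[\ell(X,t)], \tag{2}$$
where $A$, $a$, and $G$ are bounded and measurable, $\ell$ is continuous, and $\operatorname{sgn}$ acts componentwise. As in [1], solutions are taken in the sense of Filippov [12]. They exist from every initial state and, since the right-hand side grows at most linearly, extend to $[0,\infty)$. Each solution is locally absolutely continuous and satisfies (2) with $\operatorname{sgn}(\ell)$ replaced by a vector $\sigma(t)$ such that
$$\|\sigma\|_\infty\le1,\qquad \sigma^\top\ell=\|\ell\|_1 .$$
Nothing else from nonsmooth analysis is needed.

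### C. Graph Theory

The agents communicate over an undirected graph with nodes $1,\dots,N$, edge set $\mathcal E$, and neighbor sets $\mathcal N_i$. Let $B$ be the Kronecker product of an oriented incidence matrix with $I_d$. For $y_1,\dots,y_N\in\mathbb R^d$, the quantity $\|B^\top y\|_1$ is the sum of $\|y_i-y_j\|_1$ over the edges.

*Assumption 1:* The graph is connected.

*Lemma 1:* Under Assumption 1, if $w,y\in\mathbb R^{Nd}$ and $\sum_iw_i=0$, then
$$|w^\top y|\le\tfrac12\sqrt N\,\|w\|_2\,\|B^\top y\|_1 .$$

*Proof:* In each coordinate, let $\bar y\in\mathbb R^d$ be midway between the largest and smallest values among $y_1,\dots,y_N$. The nodes attaining these two values are joined by a path. Summing over the coordinates therefore gives $\|y_i-\bar y\|_2\le\|y_i-\bar y\|_1\le\frac12\|B^\top y\|_1$. Now apply the Cauchy–Schwarz inequality to $w^\top y=w^\top(y-\mathbf 1_N\otimes\bar y)$. ∎

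## III. Problem Statement

Fix $n\ge1$. The agents obey
$$q_i^{(n)}=u_i,\qquad q_i\in\mathbb R^d, \tag{3}$$
and are to track the solution $q^\star(t)$ of
$$\min_q\ \sum_{i=1}^Nf_i(q_i,t)\quad\text{subject to}\quad\sum_{i=1}^Nq_i=\sum_{i=1}^Nc_i(t). \tag{4}$$
The assumptions, and their numbering, are those of [1].

*Assumption 2:* Each $f_i(\cdot,t)$ is twice continuously differentiable, and all eigenvalues of its Hessian exceed a constant $\underline m>0$.

*Assumption 3:* Each $c_i$ is $n$ times differentiable, with $\|c_i^{(k)}(t)\|_2\le\bar c$ for $0\le k\le n$ and $t\ge0$.

*Assumption 4:* The gradients are $\nabla f_i(q_i,t)=H_i(t)q_i+g_i(t)$, where $H_i$ and $g_i$ are $n$ times differentiable, with $\|H_i^{(k)}(t)\|_2\le\bar H$ and $\|g_i^{(k)}(t)\|_2\le\bar g$ for $0\le k\le n$ and $t\ge0$.

Let $H=\operatorname{diag}\{H_1,\dots,H_N\}$, which is symmetric. The optimum and its Lagrange multiplier $\mu^\star$ are characterized by
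$$Hq^\star+g+\mathbf 1_N\otimes\mu^\star=0,\qquad\sum_i(q_i^\star-c_i)=0. \tag{5}$$
Thus $\mu^\star=-(\sum_iH_i^{-1})^{-1}\sum_i(c_i+H_i^{-1}g_i)$ and $q_i^\star=-H_i^{-1}(g_i+\mu^\star)$. In particular, $q^\star$, $\mu^\star$, and their first $n$ derivatives are bounded.

Two constants enter the gain conditions:
$$\eta=\bar H\Big[\Big(1+\frac1\beta\Big)^n-1\Big],\qquad b=\bar H\bar c\,(2+\beta)^n+\bar g\,(1+\beta)^n. \tag{6}$$

## IV. Resource Allocation for Networked High-Order Agents

We first recall the two algorithms of [1], then prove convergence, and finally deduce the corrected theorems of [1]. Both algorithms use gains $\beta,\gamma>0$, local multiplier estimates $\mu_i$, and the coefficients $\alpha_k=\binom{n-1}{k-1}\beta^{n-k}$ of [1, eq. (28)]. These satisfy $\sum_{k=1}^n\alpha_kx^{(k-1)}=p^{n-1}x$, so the coupling term of [1] is
$$\widehat u_i=\sum_{j\in\mathcal N_i}\operatorname{sgn}\big[p^{n-1}(\mu_i-\mu_j)\big],\quad\text{that is,}\quad\widehat u=B\operatorname{sgn}(B^\top p^{n-1}\mu). \tag{7}$$

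### A. Estimator-Based Algorithm

With $\partial_t\nabla f_i=\dot H_iq_i+\dot g_i$, define
$$\begin{aligned}
\widetilde\mu_i&=-\beta\mu_i+\beta H_i(q_i-c_i)-H_i\dot c_i-\partial_t\nabla f_i-\beta\nabla f_i,\qquad v_i=\dot\mu_i-\widetilde\mu_i,\\
F_i&=H_i^{-1}\big(\partial_t\nabla f_i+\beta\nabla f_i+\beta\mu_i+\dot\mu_i\big),\\
\Gamma_i&=-\sum_{s=1}^{n-1}\alpha_{s+1}H_i\sum_{k=0}^{s-1}\binom sk(H_i^{-1})^{(s-k)}v_i^{(k)} .
\end{aligned}$$
The algorithm [1, eqs. (17)–(22)] is
$$\mu_i^{(n)}=\widetilde\mu_i^{(n-1)}-\sum_{k=1}^{n-1}\alpha_kv_i^{(k-1)}-\gamma H_i\widehat u_i+\Gamma_i, \tag{8}$$
$$u_i=-F_i^{(n-1)}-\sum_{k=1}^{n-1}\alpha_k(\dot q_i+F_i)^{(k-1)} . \tag{9}$$
The derivative $\mu_i^{(n)}$ that occurs in $F_i^{(n-1)}$ is supplied by (8).

### B. Virtual-System-Free Algorithm

The algorithm [1, eqs. (65), (66)] is
$$u_i=c_i^{(n)}-\sum_{k=0}^{n-1}\binom nk\beta^{n-k}(q_i-c_i)^{(k)}+\gamma\widehat u_i,\qquad\mu_i=-\nabla f_i(q_i,t). \tag{10}$$
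Both closed loops have the form (2) with $\ell=B^\top p^{n-1}\mu$. The state consists of the derivatives of $q$ of order below $n$ and, for (8)–(9), those of $\mu$.

### C. Convergence Analysis

Assumptions 1–4 are in force throughout. The first lemma bounds the error made in commuting $p^k$ with $H$.

*Lemma 2:* Let $1\le k\le n$, and let $x^{(k-1)}$ be locally absolutely continuous. Then
$$\beta\|p^{k-1}x\|_a\le\|p^kx\|_a, \tag{11}$$
and, if $x$ takes values in $\mathbb R^{Nd}$,
$$\|p^k(Hx)-Hp^kx\|_a\le\beta\eta\,\|p^{k-1}x\|_a\le\eta\,\|p^kx\|_a . \tag{12}$$

*Proof:* Inequality (11) follows by applying to $\xi=p^{k-1}x$ the formula
$$\xi(t)=e^{-\beta(t-s)}\xi(s)+\int_s^te^{-\beta(t-\tau)}(p\xi)(\tau)\,d\tau$$
and letting first $t$ and then $s$ tend to infinity. By (1) and repeated use of (11), the left side of (12) is at most
$$\bar H\sum_{j=1}^k\binom kj\beta^{1-j}\|p^{k-1}x\|_a\le\beta\eta\,\|p^{k-1}x\|_a .$$
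The last inequality in (12) is (11) again. ∎

The next lemma puts the two algorithms in a common form.

*Lemma 3:* Along any solution of either algorithm, there is a signal $\sigma$ with $\|\sigma\|_\infty\le1$ such that
$$p^n(q-c)=\gamma B\sigma,\qquad\sigma^\top B^\top p^{n-1}\mu=\|B^\top p^{n-1}\mu\|_1 . \tag{13}$$
Moreover, $\psi=Hq+g+\mu$ satisfies $\|p^k\psi\|_a=0$ for $0\le k\le n$.

*Proof:* Take $\sigma$ from Section II-B, so that $\widehat u=B\sigma$. For (10), the claim is immediate, with $\psi=0$.

For (8)–(9), let $\chi_i=\dot q_i+F_i$. The definitions of $F_i$ and $v_i$ give
$$\chi_i=H_i^{-1}p\psi_i=p(q_i-c_i)+H_i^{-1}v_i .$$
By the ordinary Leibniz rule,
$$\Gamma_i=\sum_{s=0}^{n-1}\alpha_{s+1}\big[v_i^{(s)}-H_i(H_i^{-1}v_i)^{(s)}\big]=p^{n-1}v_i-H_ip^{n-1}(H_i^{-1}v_i).$$
Equation (8) says that $p^{n-1}v_i=\Gamma_i-\gamma H_i\widehat u_i$, and hence that $p^{n-1}(H_i^{-1}v_i)=-\gamma\widehat u_i$. Equation (9) says that $p^{n-1}\chi_i=0$. Together they give (13).

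Furthermore, $\chi_i$ is $e^{-\beta t}$ times a polynomial, which is zero if $n=1$. Thus $p^n\psi_i=p^{n-1}(H_i\chi_i)\to0$, and (11) covers the lower powers of $p$. ∎

*Theorem 1:* Suppose that Assumptions 1–4 hold and that the gains satisfy
$$4\eta\le\underline m,\qquad\gamma\,\underline m\ge Nb. \tag{14}$$
Then, for the agents (3) under either (8)–(9) or (10), every solution satisfies $q_i(t)-q_i^\star(t)\to0$ and $\mu_i(t)-\mu^\star(t)\to0$ as $t\to\infty$, for all $i$.

*Proof:* Let $w=p^n(q^\star-c)$. By (13), this is the value that $\gamma B\sigma$ would have to take along the optimal trajectory. It is bounded, and $\sum_iw_i=0$ by (5).

*Step 1: The coupling dominates $w$.* Put $x=q^\star-c$, so that (5) reads $Hx+(Hc+g)=-\mathbf 1_N\otimes\mu^\star$. Apply $p^n$ and multiply by $w^\top$. The right side vanishes, leaving
$$w^\top Hw=-w^\top\big[p^n(Hx)-Hp^nx\big]-w^\top p^n(Hc+g).$$
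Since $\|p^kc_i\|_2\le(1+\beta)^k\bar c$, and likewise for $g_i$, (1) gives $\|p^n(H_ic_i+g_i)\|_2\le b$. Hence, by (12),
$$\underline m\|w\|_a\le\eta\|w\|_a+\sqrt N\,b .$$
By (14), $\|w\|_a\le4\gamma/(3\sqrt N)<2\gamma/\sqrt N$. Lemma 1 now shows that, for all large $t$,
$$|w(t)^\top y|\le\gamma\|B^\top y\|_1\qquad\text{for every }y\in\mathbb R^{Nd}. \tag{15}$$

*Step 2: Monotonicity.* Define
$$e=q-q^\star,\qquad z=p^{n-1}e,\qquad y=p^{n-1}(\mathbf 1_N\otimes\mu^\star-\mu).$$
Then $pz=\gamma B\sigma-w$ and $B^\top y=-B^\top p^{n-1}\mu$. For large $t$, (13) and (15) give
$$y^\top pz=-\gamma\|B^\top y\|_1-w^\top y\le0. \tag{16}$$
Since $pz$ is bounded, $L:=\|z\|_a$ is finite by (11).

*Step 3: $L=0$.* By (5), $\mathbf 1_N\otimes\mu^\star-\mu=He-\psi$, so $y=p^{n-1}(He)-p^{n-1}\psi$. Lemma 3 disposes of $\psi$, and (12) with $k=n-1$ and $k=n$ gives
$$\|y-Hz\|_a\le\eta L,\qquad\|py-Hpz\|_a\le\beta\eta L. \tag{17}$$
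(For $n=1$, the first bound holds because $y-Hz=-\psi$.) Consider
$$W=2z^\top y-z^\top Hz .$$
The product rule gives
$$\dot W+2\beta W=2y^\top pz+2z^\top(py-Hpz)-z^\top\dot Hz .$$
By (16), (17), and $\bar H\le\beta\eta$, the essential upper limit of the right side is at most $3\beta\eta L^2$. Integration yields $\limsup_{t\to\infty}W\le\frac32\eta L^2$. On the other hand,
$$\underline m\|z\|_2^2\le z^\top Hz=W-2z^\top(y-Hz).$$
Taking upper limits and using (17) and (14), we obtain
$$\underline mL^2\le\tfrac72\eta L^2\le\tfrac78\,\underline mL^2 .$$
Thus $L=0$. By (11), $e\to0$, and therefore $\mathbf 1_N\otimes\mu^\star-\mu=He-\psi\to0$. ∎

*Remark 1:* The conditions (14) can always be met. Since $\eta\to0$ as $\beta\to\infty$, one first chooses $\beta$ from $n$ and $\bar H/\underline m$ alone, and then chooses $\gamma$. Neither choice involves the initial state.

*Remark 2:* Steps 2 and 3 need no lower bound on $\gamma$ other than (15). When $H$, $g$, and $c$ are constant, (15) is the exact threshold for every $\beta>0$. It is sufficient because Step 3 then holds with $\eta$ replaced by zero. It is necessary because, for each fixed $y$, (13) and (11) give $\beta^n\|y^\top(q-c)\|_a\le\gamma\|B^\top y\|_1$, which becomes (15) if $q\to q^\star$. The same dual-norm condition governs exactness of the total variation penalty in [11, Theorem 1].

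### D. The Published Gain Condition

Let $K=2|\mathcal E|d\sqrt{Nd}$. Theorems 1 and 2 of [1] are stated under the condition
$$\gamma\bar H\ge K\bar\omega,\qquad\bar\omega=b+\gamma N\sqrt d\,\eta+\omega_0 . \tag{18}$$
Here $\omega_0\ge0$ collects the remaining terms of [1, eq. (37)] or [1, eq. (67)], respectively. It depends on the initial state. It vanishes if the derivatives of $q_i-c_i$ of order below $n$ and, for (8)–(9), those of $H_i^{-1}v_i$ of order below $n-1$ are zero at $t=0$.

The factor $\bar H$ on the left of (18) comes from the estimate following [1, eq. (64)], which uses $\lambda_{\min}(H)\ge\bar H$. The assumptions give only $\lambda_{\min}(H)>\underline m$. With this inequality repaired, the condition becomes
$$\gamma\,\underline m\ge K\bar\omega . \tag{19}$$

*Corollary 1 (Theorems 1 and 2 of [1], corrected):* Under Assumptions 1–4 and (19), both algorithms achieve $q_i(t)-q_i^\star(t)\to0$ for all $i$. The same holds under the printed condition (18) if, in addition, $\bar H/\underline m\le K/N$.

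*Proof:* If $N=1$, then $q^\star=c$ and (13) reads $p^n(q-c)=0$, so the claim is clear. If $N\ge2$, then $K\ge2(N-1)\ge N$, and either hypothesis gives $\gamma\underline m\ge N\bar\omega$. Hence $\gamma\underline m\ge Nb$ and $\underline m\ge N^2\eta\ge4\eta$, which is (14). ∎

## V. Illustrative Example

The following example shows that (18) alone is insufficient, for both algorithms and every $n$. Take $d=1$, the path $1$–$2$–$3$, resources $c_i=0$, and
$$f_1=\tfrac12q_1^2,\qquad f_2=\tfrac h2q_2^2-q_2,\qquad f_3=\tfrac h2q_3^2+q_3,\qquad0<h<1 .$$
Assumptions 1–4 hold with $\bar H=\bar g=\bar c=1$ and $\underline m=h/2$. The optimum is $q^\star=[0,\,1/h,\,-1/h]^\top$.

Start the agents at rest at the origin. For (8)–(9), also start each $\mu_i$ at rest at $-g_i$. Since $v_i=p(\mu_i+g_i)$ in this example, $\omega_0=0$, and so (18) does not involve $h$. Choose $\beta$ so large that $3K\eta\le\frac12$, and set $\gamma=2Kb$. Then (18) holds for every $h\in(0,1)$.

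However, (13) gives $|p^nq_2|\le2\gamma$, and (11) then gives
$$\limsup_{t\to\infty}|q_2(t)|\le2\gamma/\beta^n .$$
If $h<\beta^n/(2\gamma)$, this bound is smaller than $q_2^\star=1/h$, and tracking fails. A valid gain condition must therefore take the lower bound on the Hessians into account.

## VI. Conclusion

Under Assumptions 1–4 and the gain conditions (14), both distributed algorithms of [1] track the optimal allocation from every initial state. The proof compares the closed loop with the optimal trajectory through the monotonicity inequality (16) and concludes with one quadratic estimate. The gain condition printed in [1] is insufficient, and its corrected form is a special case of (14).
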